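# Dynamic Tuning in Online Functional Principal Component Analysis Selects the Break-Even Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online functional principal component analysis can tune its roughness penalty by a beam search on rolling validation scores. We determine which smoothing parameter this search selects, for Riemannian stochastic gradient descent with a small constant step size $\alpha$ and a growing spline basis. When validation blocks are long enough to be informative but much shorter than $1/\alpha$ iterations, the search settles where the squared bias equals the variance that the penalty removes. Measured by the population gradient, the tuned estimator then has the same first-order error as the unpenalized one. This holds even if the search starts at the optimal smoothing parameter, and even for a polynomially wide beam. We quantify the resulting loss in the rate of convergence. Blocks much longer than $1/\alpha$ restore the oracle rate, and so does a cheaper search that keeps short blocks but never copies an estimate.

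## 1 Introduction

Functional principal component analysis (FPCA) summarizes random curves or surfaces by a few eigenfunctions. With sparse measurements, these are often represented by splines and fitted by likelihood (James et al., 2000; Peng and Paul, 2009). The weight of a roughness penalty then governs the rate of convergence (He et al., 2024).

Nanshan, Zhang and Cao (2025) brought this approach to data streams. They run Riemannian stochastic gradient descent (RSGD) under several smoothing parameters and score each run on incoming data. After every data block they copy the best runs and perturb their smoothing parameters. Their theorems constrain only the increments of the resulting sequence. This leaves a basic question: which smoothing parameter does the search select?

Earlier work on online tuning falls into two groups. In the first, candidates are trained separately. Zhang and Lei (2025) show that rolling validation then selects consistently among a fixed collection of estimator sequences.

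In the second, nearby hyperparameters are tried from a common current estimate. Examples are greedy hypergradients (Luketina et al., 2016) and population-based training (Jaderberg et al., 2017), which the beam search closely resembles. Such methods are known to favor short-term gains (Dalibard and Jaderberg, 2021; Micaelli and Storkey, 2021). Wu et al. (2018) analyze this *short-horizon bias* for step sizes on noisy quadratics. The closest dynamical theory is that of Borghi, Im and Pareschi (2026). They prove movement toward the fittest hyperparameter for an infinite population whose training equilibrates between selections, and they leave rank-based selection open. To our knowledge, the regularization selected by a finite population without such equilibration has not been identified.

We make three contributions. First, we characterize the selected parameter for the sparse FPCA likelihood on the Stiefel manifold. For short blocks it solves
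$$\text{risk with the penalty}=\text{risk without the penalty}.$$
The algebra behind this equation is a version of the second fluctuation–dissipation relation of Yaida (2019). What is new is that rank-based selection enforces it, even for very wide beams. Second, we find the factor by which short blocks inflate the error, which identifies $1/\alpha$ as the critical block length. Third, we show that two runs that are never copied attain the oracle rate with short blocks.

Section 2 describes the model and the search. Section 3 computes the response of the validation score to the smoothing parameter, and Section 4 gives the main theorems. Sections 5 and 6 treat the search without copying and the rates. All proofs are in the supplementary materials that follow Section 7.

## 2 Online FPCA with Dynamic Tuning

### 2.1 Model and RSGD

Independent subjects provide $y_{ij}=X_i(\mathbf t_{ij})+\varepsilon_{ij}$ for $1\le j\le m$, where $m\ge2$ is fixed. The locations are drawn independently from a density on $[0,1]^d$ that is bounded above and away from zero. The process and the errors are centered Gaussian, independent of each other and of the locations. The errors are independent with fixed variance $\sigma^2>0$. The process has fixed rank $R$ and fixed eigenvalues $\lambda_1>\dots>\lambda_R>0$.

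The eigenfunctions are uniformly bounded and lie in a $p$-dimensional tensor product spline space with fixed degree and equally spaced knots. Every spline $f$ therefore satisfies $\|f\|_\infty\le C\sqrt p\,\|f\|_{L^2}$.

In an orthonormal basis the parameter is $\Psi=(\Theta,\eta,\zeta)$, where $\Theta^\top\Theta=I_R$, $\lambda_r=e^{\eta_r}+\delta_0$ and $\sigma^2=e^\zeta+\delta_0$ for a small fixed $\delta_0$. The true value is $\Psi^*$. We write $|\cdot|$ for the Euclidean norm, which measures eigenfunctions in $L^2$, and $\nabla$ for the induced Riemannian gradient. With $\mathbf B_i$ the basis matrix of subject $i$, the loss is
$$\ell_i(\Psi)=\mathbf y_i^\top\Sigma_i^{-1}\mathbf y_i+\log\det\Sigma_i,\qquad \Sigma_i=\mathbf B_i\Theta\,\mathrm{Diag}(\lambda)\,\Theta^\top\mathbf B_i^\top+\sigma^2I_m .$$
Let $L=\mathbb E\ell_i$. The penalty is $h=\frac12\operatorname{tr}(\Theta^\top\Omega\Theta)$ with $\Omega\succeq0$, and we put $\Omega\Psi=(\Omega\Theta,0,0)$. Each iteration uses one new subject:
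$$\Psi_k=\mathcal R_{\Psi_{k-1}}\big(-\alpha\{\nabla\ell_k(\Psi_{k-1})+\tau\nabla h(\Psi_{k-1})\}\big),\tag{1}$$
where $\mathcal R$ is the Cholesky or the polar retraction.

### 2.2 Beam Search

The stream consists of $N$ blocks of $q$ iterations. The search starts from at most $W$ survivors with a common estimate $\Psi_0$. We use branching factor three, as in the air quality and kidney transplant analyses of Nanshan et al. (2025). Each block has three stages.

1. **Exploration.** A survivor with parameter $\tau$ has three children, with parameters $\tau e^{-a}$, $\tau$ and $\tau e^{a}$. They inherit its estimate and score.
2. **Update.** Each child runs (1) through the block. Its block validation score $\mathrm{BV}$ is the average of $\ell_k(\Psi_{k-1})$ over the block. Its averaged score becomes $\mathrm{ABV}\leftarrow(1-\omega)\mathrm{BV}+\omega\,\mathrm{ABV}$, where $0\le\omega<1$.
3. **Selection.** The $W$ children with the smallest ABV survive.

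A *lineage* is a candidate together with its ancestors, and $\tau_n$ is its parameter in block $n$. Nanshan et al. let the step size and the exploration width decay, the latter summably, which limits how far $\log\tau_n$ can move. We hold both constant, so that the search has room to reach the value it prefers.

## 3 Response of the Validation Score

Let $\Pi$ be the orthogonal projection onto the tangent space at $\Psi^*$. On that space, let $H$ be the Hessian of $L$, and put $P=\Pi\Omega\Pi$ and $b=\Pi\Omega\Psi^*$.

**Lemma 1.** *We have $c_0I\preceq H\preceq CI$ with positive constants independent of $p$. The vector $\xi_k=\nabla\ell_k(\Psi^*)$ has mean zero and covariance $2H$.*

For fixed $\tau$, the linearization of (1) has drift matrix $A$, stationary bias $\mu$ and leading-order stationary covariance $V$, given by
$$A=H+\tau P,\qquad \mu=-\tau A^{-1}b,\qquad AV+VA=2\alpha H.\tag{2}$$
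Define the risks
$$\mathcal E_i(\tau)=\langle\mu,H^i\mu\rangle+\operatorname{tr}(H^iV),\qquad i=0,1,2.$$
They correspond, respectively, to
$$|\Psi_k-\Psi^*|^2,\qquad 2\{L(\Psi_k)-L(\Psi^*)\},\qquad |\nabla L(\Psi_k)|^2.\tag{3}$$
By Lemma 1 they agree up to constant factors. At $\tau=0$ we have $V=\alpha I$, so each is of order $\epsilon^2$, where $\epsilon=\sqrt{\alpha p}$.

Define the *response function*
$$\gamma_\tau(s)=\tau\operatorname{tr}(He^{-sA}PVe^{-sA})-\langle H\mu,e^{-sA}H\mu\rangle .$$
Informally, raising $\log\tau$ by $a$ lowers the loss $s/\alpha$ iterations later by $a\int_0^s\gamma_\tau$. Lemma S4 makes this precise. Put $T=q\alpha$ and $\bar T=\min(1,T)$. The gain per unit of $a$ in block $j=0,1,\dots$ after the change, and its limit, are
$$\Gamma_j(\tau)=\frac1T\int_{jT}^{(j+1)T}\!\!\int_0^s\gamma_\tau(u)\,du\,ds,\qquad \Gamma_\infty(\tau)=\int_0^\infty\gamma_\tau(u)\,du.$$
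The *drift* of the beam search is $D(\tau)=\Gamma_0(\tau)/(\bar T\epsilon^2)$.

**Proposition 1.** *For every $\tau\ge0$,*
$$\gamma_\tau(0)=\mathcal E_2(0)-\mathcal E_2(\tau),\qquad \Gamma_\infty(\tau)=-\tfrac12\tau\,\mathcal E_1'(\tau).$$

A long block thus tests whether more smoothing would lower the risk. A short block tests whether the current amount of smoothing is better than none. At a useful optimum the answer to the second question is yes, so the search moves on.

## 4 Convergence Analysis

Let $\alpha\to0$. Fix $c>0$, and put $\vartheta=\alpha^c$ and $\Lambda=\vartheta^{-\kappa}$, where $\kappa>0$ is a sufficiently small absolute constant. An event has *overwhelming probability* if it fails with probability smaller than every power of $\alpha$.

**Assumption 1.** The numbers $q$, $W$, $N$ and $1/a$ are bounded by a fixed power of $1/\alpha$, and
$$\vartheta^{-2}\le p\le\vartheta\alpha^{-1/2},\qquad q\ge\vartheta^{-1}\alpha^{-1/2},\qquad a\le\vartheta\bar T.$$
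If $W>1$, then also $q\epsilon^2\ge\vartheta^{-2}$, and either $T\le\vartheta$ or $T\ge1/\vartheta$.

**Assumption 2.** There is $\bar\tau$ such that $\bar\tau\|\Omega\|\le\Lambda$, $\bar\tau|\Omega\Psi^*|\le\Lambda\epsilon$, and $D\le-1/\Lambda$ on $[\bar\tau/2,\bar\tau]$. The initial smoothing parameters lie in $(0,\bar\tau/2]$, and $|\Psi_0-\Psi^*|\le\Lambda\epsilon$.

Assumption 1 makes exploration slow relative to RSGD. For $W=1$ it allows blocks so short that each selection is almost a fair coin toss. Assumption 2 gives a local start and a range whose upper end clearly oversmooths. Section 6 verifies it for smooth eigenfunctions.

Put $\varsigma=\min(1,\sqrt q\,\epsilon)$ and $n_*=(\vartheta\varsigma a)^{-1}$. This number does not depend on $N$, so it is a vanishing fraction of a long stream.

**Theorem 1.** *Under Assumptions 1 and 2, with overwhelming probability every surviving lineage has the following properties.*

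*(a) We have $\tau_n\le\bar\tau$ for all $n$. If $D\ge1/\Lambda$ on $[\underline\tau/2,\underline\tau]$ and the lineage starts at or above $\underline\tau$, then also $\tau_n\ge\underline\tau/2$ for all $n$.*

*(b) In all but $n_*$ blocks, $|D(\tau_n)|\le\vartheta^{1/5}$, and at every iteration of the block the quantities in (3) are within $\vartheta^{1/2}\epsilon^2$ of $\mathcal E_0(\tau_n)$, $\mathcal E_1(\tau_n)$ and $\mathcal E_2(\tau_n)$.*

We call the blocks in (b) *regular*. Let $\Psi_k^0$ be the run with $\tau=0$ started at $\Psi_0$.

**Theorem 2 (break-even law).** *In the setting of Theorem 1, suppose that $T\le\vartheta$. With overwhelming probability, at every iteration $k$ of every regular block $n$,*
$$\frac{\mathcal E_2(\tau_n)}{\mathcal E_2(0)}=1+O(\vartheta^{1/5}),\qquad \frac{|\nabla L(\Psi_k)|^2}{|\nabla L(\Psi_k^0)|^2}=1+O(\vartheta^{1/5}).$$
*If instead $T\ge1/\vartheta$, then $\tau_n\mathcal E_1'(\tau_n)=O(\vartheta^{1/5}\epsilon^2)$ in every regular block.*

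**Remark.** The limiting ratio does not depend on the eigenfunctions, the penalty, the design, $\omega$ or $W$. Nor does the search obtain it by switching the penalty off. By Theorem 1(a), a lineage cannot descend through a range in which smoothing clearly helps. A lineage started there increases $\tau$ until the bias has used up the whole gain.

## 5 Dynamic Tuning without Copying

Copying erases the differences between runs before the bias has had time to appear. This suggests the following *paired search*. Start two runs at $\Psi_0$, with parameters $\tau$ and $\tau e^a$, and feed them the same data. After each block, multiply both parameters by $e^a$ if the second run has the smaller BV, and by $e^{-a}$ otherwise. Each run keeps its own estimate.

This is a sign version of the finite-difference method of Kiefer and Wolfowitz (1952). Carrying sensitivities across hyperparameter updates is also the idea of Franceschi et al. (2017).

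**Theorem 3.** *Redefine $D=\Gamma_\infty/\epsilon^2$, and suppose that Assumptions 1 (with $W=1$) and 2 hold. Then Theorem 1 holds for both runs of the paired search. In particular, $\tau_n\mathcal E_1'(\tau_n)=O(\vartheta^{1/5}\epsilon^2)$ in every regular block, whatever the value of $T$.*

## 6 Rates of Convergence

**Assumption 3.** The eigenvalues $\rho_1\le\dots\le\rho_p$ of $\Omega$ satisfy $1+\rho_j\asymp j^\nu$ for some $\nu>1$. Moreover $|\Omega\Psi^*|\le C$, and some unit tangent vector $e$ has $|Pe|\le C$ and $\langle b,e\rangle\ge1/C$.

The eigenvalue condition is the usual one, with $\nu=2r/d$ for a penalty of order $r$. The other conditions say that the truth is smooth and that the penalty biases it in some smooth direction.

For example, take $d=R=1$, cubic splines and the second-derivative penalty, so that $\nu=4$. Let $\phi$ be smooth, of unit norm and compactly supported in $(0,1)$, and let the truth be its normalized complete spline interpolant. For any smooth compactly supported $\psi$, integration by parts shows that $\Omega$ maps the interpolant of $\psi$ to the spline projection of $\psi^{(4)}$. Assumption 3 therefore holds, with $e$ the normalized tangent part of the interpolant of $\phi^{(4)}-\langle\phi^{(4)},\phi\rangle\phi\ne0$.

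Put $\mathcal E_{\rm opt}=\alpha^{2\nu/(2\nu+1)}$ and $\tau_{\rm opt}=\mathcal E_{\rm opt}^{1/2}$. We use a basis large enough that smoothing is needed:
$$p\asymp\chi\,\alpha^{-1/(2\nu+1)},\qquad \chi\to\infty,\qquad\chi\le\Lambda^{1/(\nu+1)}.\tag{4}$$
The proof below shows that $\mathcal E_0(\tau)\asymp\tau^2+\alpha\min(p,\tau^{-1/\nu})$ on the search range. Thus $\mathcal E_{\rm opt}$ is the oracle rate, attained at $\tau_{\rm opt}$, and the unpenalized rate is $\chi\mathcal E_{\rm opt}$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 and (4) hold, and that $|\Psi_0-\Psi^*|\le\Lambda\epsilon$. The following statements hold with overwhelming probability.*

*(a) For the beam search with $T\to0$ and initial parameters in $[\tau_{\rm opt},\epsilon]$, in all but $n_*$ blocks of every surviving lineage,*
$$|\Psi_k-\Psi^*|^2\asymp\mathcal E_{\rm opt}\,\min\{\chi,\;T^{-2/(2\nu+1)}\}.$$
*If $N\ge n_*/\vartheta$, the same rate holds at the end of the stream for the averaged estimator $\bar\Psi_k=\mathcal R_{\bar\Psi_{k-1}}\{k^{-1}\mathcal R^{-1}_{\bar\Psi_{k-1}}(\Psi_k)\}$.*

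*(b) For the beam search with $T\to\infty$, and for the paired search with any $T$, initial parameters in $[2p^{-\nu},\epsilon]$ give $|\Psi_k-\Psi^*|^2\asymp\mathcal E_{\rm opt}$ in all but $n_*$ blocks.*

Since $\chi$ may be a power of $1/\alpha$, the loss in (a) can be polynomial. It consists of bias, which is why averaging does not remove it.

## 7 Conclusion

The outcome of dynamic tuning is governed by the product of block length and step size. When the product is small, the search selects a break-even penalty, and widening the beam does not help. Longer blocks or the removal of copying restore the oracle rate.

The analysis is local and uses a constant step size and exploration width. It does not cover blocks of $O(\alpha^{-1/2})$ iterations or adaptive gradient steps, and $\kappa$ is not optimized. The oracle in Theorem 4(b) is that of the current iterate, which is what the scores evaluate. Tuning for the averaged estimator remains open.

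---

## SUPPLEMENTARY MATERIALS

### S1 Conventions and Population Quantities

We write $O_*(u)$ for a quantity of norm at most $\Lambda^Cu$, where the exponent $C$ does not depend on $\kappa$. Finitely many exponents occur, and we fix $\kappa$ so that $\Lambda^C\le\vartheta^{-1/100}$ for all of them. Constants and powers of $\log(1/\alpha)$ are $O_*(1)$. Assumption 1 gives
$$\sqrt p\,\epsilon\le\vartheta,\qquad\sqrt\alpha\le\vartheta\epsilon,\qquad p\le\vartheta^2\min(q,1/\alpha).\tag{S1}$$

For $\tau\le\bar\tau$ put $F=I-\alpha A$. Then $\|F\|\le1-c_0\alpha$. For $i\ge k_*:=\lceil\Lambda/\alpha\rceil$, the matrix $F^i$ is smaller than every power of $\alpha$, and we absorb such terms into the errors. Along any lineage,
$$\log\tau\text{ changes by at most }a(1+2k_*/q)=O_*(\vartheta)\text{ in }2k_*\text{ iterations}.\tag{S2}$$
The *burn-in* consists of the blocks that begin before iteration $2k_*+2$.

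For martingale differences $d_k$ in a Hilbert space and $r\ge2$, the Rosenthal–Burkholder inequality (Pinelis, 1994) states that
$$\Big\|\sum d_k\Big\|_{L^r}\le C_r\Big\|\Big(\sum\mathbb E_{k-1}|d_k|^2\Big)^{1/2}\Big\|_{L^r}+C_r\big\|\max|d_k|\big\|_{L^r}.\tag{S3}$$
If the right side is $O_*(u)$ for every $r$, with a common exponent, Markov's inequality makes the sum $O_*(u)$ with overwhelming probability. We apply this to polynomially many sums and work on the intersection of the resulting events.

**Proof of Lemma 1.** Let $\dot\Sigma$ be the derivative of $\Sigma_i$ along a tangent vector $u$ at $\Psi^*$. Gaussian moment formulas give $\mathbb E\xi_k=0$ and
$$\langle u,Hu\rangle=\tfrac12\operatorname{var}\langle\xi_k,u\rangle=\mathbb E\operatorname{tr}\{(\Sigma_i^{-1}\dot\Sigma)^2\}\asymp\mathbb E\|\dot\Sigma\|_F^2 .$$
Here $\dot\Sigma_{jl}=\dot K(\mathbf t_j,\mathbf t_l)+\dot\sigma^2 1_{j=l}$, where $K$ is the covariance kernel. Let $u_r$ be the perturbation of the eigenfunction $\phi_r$, and let $u_r^\perp$ be its part orthogonal to all the eigenfunctions. An off-diagonal entry has second moment of the order of
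$$\|\dot K\|_{L^2}^2=\sum_r\dot\lambda_r^2+2\sum_{r<s}(\lambda_r-\lambda_s)^2\langle u_r,\phi_s\rangle^2+2\sum_r\lambda_r^2|u_r^\perp|^2\asymp|u_\Theta|^2+|u_\eta|^2 .$$
Since the $\phi_r$ are bounded, $\mathbb E\dot K(\mathbf t,\mathbf t)^2\le C(|u_\Theta|^2+|u_\eta|^2)$. A diagonal entry then controls $\dot\sigma^2$, and both bounds follow. ∎

**Proof of Proposition 1.** For symmetric $Q$, multiplying the last equation of (2) by $Q$ and taking traces gives
$$\tau\operatorname{tr}(QPV)=\alpha\operatorname{tr}(QH)-\operatorname{tr}(QHV).\tag{S4}$$
The choice $Q=H$ proves the first identity, since $\mathcal E_2(0)=\alpha\operatorname{tr}H^2$.

Differentiating (2) in $\tau$ gives
$$\mu'=-A^{-1}(P\mu+b),\qquad V'=-\int_0^\infty e^{-sA}(PV+VP)e^{-sA}ds.$$
Also $\tau(P\mu+b)=-H\mu$. Hence
$$\tfrac12\tau\mathcal E_1'=\langle H\mu,A^{-1}H\mu\rangle-\tau\int_0^\infty\operatorname{tr}(He^{-sA}PVe^{-sA})\,ds=-\Gamma_\infty .\qquad ∎$$

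For $\tau\le\bar\tau$ we have $\|V\|\le C\alpha$ and $\mu=O_*(\epsilon)$. The formulas for $\mu'$ and $V'$, together with Duhamel's formula, show that $\gamma$, $\partial_s\gamma$ and $\bar\tau\partial_\tau\gamma$ are all $O_*(\epsilon^2e^{-c_0s/2})$. For either definition of $D$, therefore,
$$D(0)=0,\qquad D'=O_*(1/\bar\tau).\tag{S5}$$
Moreover, for $j=O_*(1)$,
$$\Gamma_j=(j+\tfrac12)T\{\gamma_\tau(0)+O_*(\vartheta\epsilon^2)\}\ \text{ if }T\le\vartheta,\qquad \Gamma_j=\Gamma_\infty+O_*(\vartheta\epsilon^2)\ \text{ if }T\ge1/\vartheta.\tag{S6}$$

### S2 Local Expansion of RSGD

We use the coordinate $x=\Pi(\Psi-\Psi^*)$. Its local inverse is $\Psi(x)=\Psi^*+x+(\Theta^*Y,0,0)$, where $Y$ is a symmetric $R\times R$ matrix. The orthonormality constraint involves only $Y$, $\Theta^{*\top}x_\Theta$ and $x_\Theta^\top x_\Theta$. By the implicit function theorem in fixed dimension, $Y=O(|x|^2)$, with derivatives bounded uniformly in $p$. We write $\ell_k(x)$ and $L(x)$ for the compositions with $\Psi(x)$.

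Let $g_k(x)=\Pi\nabla\ell_k(\Psi(x))$ and $\bar g=\mathbb Eg_k$. Define the centered variables
$$M_k(x)=g_k(x)-\xi_k-\bar g(x),$$
$$\tilde M_k(x,x')=\ell_k(x')-\ell_k(x)-L(x')+L(x)-\langle\xi_k,x'-x\rangle .$$
Put $Z_k=1+|\mathbf y_k|^2$. Given the locations, $Z_k$ is uniformly subexponential, so we may assume that $\max_kZ_k\le\Lambda$.

**Lemma S1.** *For $|x|,|x'|\le p^{-1/2}$,*
$$\mathbb E|M_k(x')-M_k(x)|^2\le Cp|x'-x|^2,\qquad |M_k(x')-M_k(x)|\le CZ_kp|x'-x|.\tag{S7}$$
*The same bounds hold for $\tilde M_k(x,x')$, with $|x'-x|$ replaced by $(|x|+|x'|)|x'-x|$. The third derivative of $L$ is $O(\sqrt p)$. Also $|\xi_k|\le CZ_k\sqrt p$ and $\mathbb E|\langle\xi_k,u\rangle|^3\le C\sqrt p|u|^3$.*

*If $x_{k-1}=O_*(\epsilon)$ and $\tau\le\bar\tau$, then (1) reads*
$$x_k=Fx_{k-1}-\alpha\{\tau b+\xi_k+M_k(x_{k-1})+r_k\},\qquad r_k=O_*(\vartheta\epsilon).\tag{S8}$$
*For a second such step, from $x'_{k-1}$ with parameter $\tau e^a$,*
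$$r_k'-r_k=O_*(\vartheta|x'_{k-1}-x_{k-1}|+a\epsilon^2).\tag{S9}$$

*Proof.* For an ambient vector $u$, let $[u]$ be $|u_\eta|+|u_\zeta|$ plus the largest absolute value of its $R$ splines at the $m$ locations. Then $[u]\le C\sqrt p|u|$ and $\mathbb E[u]^2\le C|u|^2$.

Within distance $2p^{-1/2}$ of $\Psi^*$, the splines are bounded and $\Sigma_k$ is uniformly positive definite. The ambient derivatives therefore satisfy
$$|\partial^j\ell_k(u_1,\dots,u_j)|\le CZ_k[u_1]\cdots[u_j],\qquad j\le3.$$
This gives the bounds on $\xi_k$ and $L$. It also gives $\bar g(0)=0$, $\bar g'(0)=H$ and $\bar g''=O(\sqrt p)$.

The tangent projection $\Pi_\Psi$ is Lipschitz in $\Psi$, so
$$|g_k(x')-g_k(x)|\le CZ_k\sqrt p\,\{[\Psi(x')-\Psi(x)]+|x'-x|\},$$
which yields (S7). The gradient of $x\mapsto\ell_k(x)$ obeys the same inequality and equals $\xi_k$ at zero. Integrating it from $x$ to $x'$ gives the bounds for $\tilde M_k$.

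The remainder $r_k$ has three parts.

- The part $\bar g(x)-Hx$ is $O_*(\sqrt p\,\epsilon^2)$, with Lipschitz constant $O_*(\sqrt p\,\epsilon)$.
- The penalty contributes $\tau\Pi(\Pi_{\Psi(x)}-\Pi)\Omega\Psi(x)+\tau\Pi\Omega\{\Psi(x)-\Psi^*-x\}$. By Assumption 2 this is $O_*(\epsilon^2)$, with Lipschitz constant $O_*(\epsilon)$.
- Both retractions have the form $(\Theta+\Delta)J(\Delta^\top\Delta)$, with $J$ smooth and $J(0)=I$. The search direction is $O_*(\sqrt p)$, and it differs between the two steps by $O_*(p|x'-x|+a\epsilon)$. The retraction thus contributes $O_*(\alpha p)$ to $r_k$, and $O_*\{\alpha\sqrt p\,(p|x'-x|+a\epsilon)\}$ to $r_k'-r_k$.

Now apply (S1). ∎

### S3 The Linear Process

Extend $(\xi_k)$ to $k\le0$ by independent copies. For fixed $\tau$ define
$$z_k=\mu-\alpha\sum_{i\ge0}F^i\xi_{k-i},\qquad f_k=\tau(Pz_k+b).$$
Then $z_k=Fz_{k-1}-\alpha(\tau b+\xi_k)$. Let $\mathcal G$ consist of zero and all parameters up to $\bar\tau$ that the search could reach in $N$ blocks. This is a deterministic set of polynomial size.

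**Lemma S2.** *With overwhelming probability, for all $\tau\in\mathcal G$, $0\le k\le Nq$, $0\le i\le k_*$ and $l\in\{0,1,2\}$, we have $z_k=O_*(\epsilon)$ and*
$$\langle z_k,H^lz_k\rangle=\mathcal E_l(\tau)+O_*(\vartheta\epsilon^2),\qquad \langle Hz_k,F^if_{k-1-i}\rangle=\gamma_\tau(\alpha i)+O_*(\vartheta\epsilon^2).$$
*For a given deterministic $u=O(1)$, also $\langle z_k-\mu,u\rangle=O_*(\vartheta\epsilon)$.*

*Proof.* Consider sums of $O_*(1/\alpha)$ terms, with deterministic matrices $K_j=O_*(1)$ and predictable vectors $u_j$ that are $O_*(\epsilon)$ in every $L^r$. By (S3), Lemma 1 and the bound on $|\xi_j|$,
$$\alpha\sum K_j\xi_j=O_*(\epsilon),\qquad \alpha\sum\langle\xi_j,u_j\rangle=O_*(\sqrt\alpha\,\epsilon),$$
$$\alpha^2\sum\{\langle\xi_j,K_j\xi_j\rangle-\mathbb E\langle\xi_j,K_j\xi_j\rangle\}=O_*(\sqrt\alpha\,\epsilon^2).$$
These hold in every $L^r$ and with overwhelming probability. With (S1), they give the bounds on $z_k$ and on $\langle z_k-\mu,u\rangle$.

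Now expand either bilinear form in the $\xi_j$. The centered diagonal terms are of the third type, and the linear terms are of the second. Grouped by their later index, the off-diagonal terms are also of the second type, with $u_j$ of the first. Hence each form is within $O_*(\vartheta\epsilon^2)$ of its mean.

The covariance $\tilde V$ of $z_k$ solves $A\tilde V+\tilde VA=2\alpha H+\alpha A\tilde VA$, so $\|\tilde V-V\|=O_*(\alpha^2)$. Also $\|F^i-e^{-\alpha iA}\|=O_*(\alpha)$. The two means are
$$\langle\mu,H^l\mu\rangle+\operatorname{tr}(H^l\tilde V)\qquad\text{and}\qquad \tau\operatorname{tr}(HF^iP\tilde VF^{i+1})-\langle H\mu,F^iH\mu\rangle .$$
They are within $O_*(\alpha\epsilon^2)$ of $\mathcal E_l(\tau)$ and $\gamma_\tau(\alpha i)$. ∎

### S4 Comparison of Lineages

In Sections S4 and S5 we consider only blocks before any candidate's parameter first exceeds $\bar\tau$.

A surviving lineage depends on future data, so martingale bounds do not apply to it directly. Within a block, however, every candidate is adapted. We therefore apply (S3) to every pair of candidates and every subinterval of every block. Each term is multiplied by the indicator that the current iterates satisfy the deterministic bounds used below. The inductions show that these indicators all equal one.

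Suppose that two lineages stay within a distance $B$ of each other. By (S7), the sum of $M_k(x'_{k-1})-M_k(x_{k-1})$ over $l$ iterations of one block is $O_*\{(\sqrt{pl}+p)B\}$. A stretch of at most $n$ iterations meets at most $2+n/q$ blocks. If $n\ge\min(q,1/\alpha)$, the Cauchy–Schwarz inequality and (S1) give, over any such stretch,
$$\sum\{M_k(x'_{k-1})-M_k(x_{k-1})\}=O_*(\vartheta nB).\tag{S10}$$
Summation by parts gives the same bound with weights $F^i$, because $\sum_i\|F^{i+1}-F^i\|=O_*(1)$. Since $M_k(0)=0$, one of the lineages may be replaced by the constant zero. These bounds hold for all lineages simultaneously, however they are selected.

**Lemma S3.** *Along every lineage, $x_k=O_*(\epsilon)$. If $k\ge k_*$ and the lineage uses $\tau$ at some time within $k_*+1$ iterations of $k$, then $x_k=z_k+O_*(\vartheta\epsilon)$, with $z_k$ computed at $\tau$. The same holds for the unpenalized run.*

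*Proof.* Assume inductively that $|x_l|\le\Lambda^{C_0}\epsilon$ for $l<k$, and put $n=\min(k,k_*)$. By (S2), replacing the parameters of the last $n$ iterations by $\tau$ changes each remainder in (S8) by $O_*(\vartheta\epsilon)$. Subtracting the recursion for $z$ and using (S10), we obtain
$$x_k-z_k=F^n(x_{k-n}-z_{k-n})+O_*(\vartheta\epsilon).$$
The first term is negligible if $n=k_*$, and is at most $|x_0|+|z_0|$ otherwise. The bounds on $x_0$ and $z$ do not involve $C_0$, and the last term is $o(\epsilon)$. The induction therefore closes for a suitable $C_0$. ∎

**Lemma S4.** *Let two lineages coincide up to a block boundary $k_0$, after which the parameter of the second is $e^a$ times that of the first. Number the later blocks $j=0,1,\dots$, and put $\bar T_j=\min\{1,(j+1)T\}$ and $\delta_k=x_k'-x_k$. In block $j$ we have $\delta_k=O_*(a\bar T_j\epsilon)$. If the block follows the burn-in and the first lineage uses $\tau$ in it, then*
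$$\mathrm{BV}'-\mathrm{BV}=-a\Gamma_j(\tau)+\frac1q\sum_{k\in\mathrm{block}}\langle\xi_k,\delta_{k-1}\rangle+O_*(\vartheta a\bar T_j\epsilon^2).\tag{S11}$$
*If $q\epsilon^2\ge\vartheta^{-2}$, the sum can be absorbed into the error term.*

*Proof.* With $\tau$ the first lineage's parameter at iteration $k$, (S8) gives
$$\begin{aligned}\delta_k={}&\{I-\alpha(H+e^a\tau P)\}\delta_{k-1}-\alpha(e^a-1)\tau(Px_{k-1}+b)\\&-\alpha\{M_k(x'_{k-1})-M_k(x_{k-1})+r_k'-r_k\}.\end{aligned}\tag{S12}$$
Assume inductively that $|\delta_l|\le\Lambda^{C_1}a\bar T_j\epsilon$ for $l<k$. Put $n=\min(k-k_0,k_*)$, and note that $\alpha\sum_{i<n}\|F^i\|=O(\bar T_j)$. Freezing $\tau$ by (S2), and using (S9) and (S10), we obtain
$$\delta_k=-a\alpha\sum_{i<n}F^i\tau(Px_{k-1-i}+b)+O_*(\vartheta a\bar T_j\epsilon).$$
The main term is $O_*(a\bar T_j\epsilon)$ with an exponent independent of $C_1$, so the induction closes.

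After the burn-in, Lemma S3 allows us to replace $\tau(Px_{k-1-i}+b)$ by $f_{k-1-i}$. Taylor's formula, Lemma S1 and Lemma S3 give
$$L(x_k')-L(x_k)=\langle Hz_k,\delta_k\rangle+O_*(\vartheta\epsilon|\delta_k|).$$
By Lemma S2, this equals
$$-a\int_0^{\alpha(k-k_0)}\gamma_\tau(s)\,ds+O_*(\vartheta a\bar T_j\epsilon^2).$$
Averaging over the block produces $-a\Gamma_j(\tau)$. The Riemann sum errors are $O_*(a\alpha\epsilon^2)$, and they are absorbed because $\alpha\le\vartheta\bar T_j$.

By Lemma S1 and (S3), the block average of $\tilde M_k$ is $O_*(\sqrt{p/q}\,a\bar T_j\epsilon^2)$, which proves (S11). By Lemma 1 and (S3), the average of $\langle\xi_k,\delta_{k-1}\rangle$ is $O_*(a\bar T_j\epsilon/\sqrt q)$, which proves the last claim. ∎

### S5 Direction of the Search

**Lemma S5.** *For either search, the following holds with overwhelming probability. If a surviving lineage makes $n$ consecutive moves after the burn-in, each from a parameter with $D\ge\vartheta^{1/2}$, then $\log\tau$ increases by at least*
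$$\vartheta^{3/4}\varsigma an-O_*(\vartheta^{1/4}).\tag{S13}$$
*If instead $D\le-\vartheta^{1/2}$ throughout, then $\log\tau$ decreases by at least this amount.*

*Proof.* We prove the first statement; the second is symmetric.

**Case 1: $q\epsilon^2\ge\vartheta^{-2}$.** The two runs of the paired search satisfy Lemma S4 with $k_0=0$. After the burn-in, $\bar T_j=1$ and $\Gamma_j-\Gamma_\infty$ is negligible. By (S11), every move is upward.

For the beam search, put $n_0=1+\lceil4\log_2W\rceil=O_*(1)$. Fix a survivor with $D\ge\vartheta^{1/2}$, and label its descendants in the next $n_0$ blocks by words in $\{-1,0,1\}$. By (S5), all of them have $D\ge\vartheta^{1/2}/2$. They also have $\Gamma_j\ge\vartheta^{1/2}\bar T\epsilon^2/4$ for every $j<n_0$. For $W=1$ this is the definition of $D$, and for $W>1$ it follows from (S6).

We claim that if a word survives, then so does the word obtained by raising its $i$th letter by one. Their common prefix of length $i-1$ survives. Suppose that the raised prefix of length $l-1$ survives, where $l\ge i$. Then the raised prefix of length $l$ is a candidate. By Lemma S4, its BV is strictly smaller than that of the original in each of blocks $i,\dots,l$, while all earlier scores coincide. Its ABV is therefore strictly smaller than that of a survivor, so it survives too. This proves the claim.

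By repeated use of the claim, a surviving word with $s$ letters other than $+1$ forces at least $2^s$ survivors. Hence $s\le\log_2W\le n_0/4$, and $\log\tau$ gains at least $an_0/2$ in these $n_0$ blocks. An incomplete final group of blocks costs $O(an_0)=O_*(\vartheta)$. This gives (S13).

**Case 2: $q\epsilon^2<\vartheta^{-2}$.** Now $W=1$. Since $q\epsilon^2=Tp$, we have $T<1$ and $T\le\varsigma$. Number the iterations of the block $1,\dots,q$, and let $\tau$, $x_0$ and $\delta_0$ now refer to its start. Define
$$\begin{array}{llll}\text{beam search:}&B=aT\epsilon,&v=-aT\tau(Px_0+b),&w_k=(k-1)/q;\\ \text{paired search:}&B=a\epsilon,&v=\delta_0,&w_k=1.\end{array}$$
In both cases $v=O_*(B)$, and $v$ is determined by earlier blocks.

Summing (S8) gives $x_k-x_0=O_*(\alpha\sqrt{pq}+T\epsilon)=O_*(\sqrt T\epsilon)$. Now sum (S12), using (S9), (S10), $a\le T$ and $\epsilon\le\sqrt T$. This gives
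$$\delta_{k-1}=w_kv+O_*(\sqrt T\,B).$$
In the beam search this holds, with the same $v$, for both pairs of adjacent children. The error is predictable, so by (S3) it contributes $O_*(\sqrt\alpha B)=O_*(\vartheta\epsilon B)$ to the sum in (S11). For each pair being compared, therefore,
$$\mathrm{BV}'-\mathrm{BV}=S-B\epsilon\{D(\tau)+O_*(\vartheta)\},\qquad S=\frac1q\sum_{k=1}^qw_k\langle\xi_k,v\rangle .$$
Siblings share their earlier scores. In both searches, the move is thus upward whenever $S<\vartheta^{1/2}B\epsilon/2$.

Condition on the earlier blocks. If $v=0$, this event is certain. Otherwise $S$ is a sum of independent centered terms, with variance of order $|v|^2/q$ by Lemma 1. By the Berry–Esseen theorem and Lemma S1, its standardized distribution function is within $C\sqrt{p/q}$ of the normal one. Assumption 1 gives $\sqrt{p/q}\le\vartheta\varsigma$. The event therefore has conditional probability at least
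$$\tfrac12+\Lambda^{-C}\vartheta^{1/2}\varsigma-C\vartheta\varsigma\ \ge\ \tfrac12+\vartheta^{3/4}\varsigma .$$

Let $U=1$ on this event and $U=-1$ otherwise. Set $U=1$ also if the bound on $v$ fails. By Azuma's inequality, with overwhelming probability every stretch of $n$ blocks satisfies
$$\sum U\ge2\vartheta^{3/4}\varsigma n-\Lambda\sqrt n\ge\vartheta^{3/4}\varsigma n-\frac{\Lambda^2}{\vartheta^{3/4}\varsigma}.$$
Each move under consideration is at least $aU$, and $a\le\vartheta\varsigma$. This gives (S13). ∎

### S6 Proofs of Theorems 1–3

During the burn-in, $\log\tau$ moves by $O_*(\vartheta)$. If some candidate exceeded $\bar\tau$, the parent of the first one to do so would have climbed almost all of $[\bar\tau/2,\bar\tau]$ after the burn-in. On that interval $D\le-1/\Lambda\le-\vartheta^{1/2}$, so this contradicts Lemma S5. The restriction imposed in Section S4 is therefore void. The same argument gives the lower barrier, which proves Theorem 1(a).

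Now work on the $\log\tau$ scale. By (S5), $D$ has Lipschitz constant $O_*(1)$ on this scale, and the set $\{|D|\ge\vartheta^{1/2}\}$ has total length $O(\log(1/\alpha))$.

Let $I$ be a component of $\{D\ge\vartheta^{1/2}\}$, and let $I^\circ$ be the set of its points with $D>\vartheta^{1/5}$. If $I^\circ$ is nonempty, it lies at distance at least $\Lambda^{-C}\vartheta^{1/5}$ from both ends of $I$. This is much larger than $a$ and the error term in (S13). After visiting $I^\circ$, a lineage therefore cannot leave $I$ at the bottom. It leaves at the top within $3|I|/(\vartheta^{3/4}\varsigma a)$ blocks, unless the stream ends first, and it can never descend to $I^\circ$ again.

Negative components are treated symmetrically, using the barrier at $\bar\tau$ for the uppermost one. Summing over components, $|D(\tau_n)|>\vartheta^{1/5}$ in only $O_*\{1/(\vartheta^{3/4}\varsigma a)\}$ blocks. The burn-in adds $O_*(1/\bar T)=O_*(\vartheta/a)$ blocks, so the total is below $n_*$.

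By Lemma S1, the quantities in (3) equal $\langle x_k,H^ix_k\rangle+O_*(\vartheta\epsilon^2)$ for $i=0,1,2$. Lemmas S2 and S3 complete the proof of Theorem 1(b). Every step covers the paired search as well, so Theorem 3 follows from Proposition 1.

If $T\le\vartheta$, then (S6) and Proposition 1 give
$$D(\tau)=\frac{\mathcal E_2(0)-\mathcal E_2(\tau)}{2\epsilon^2}+O_*(\vartheta).$$
Also $\mathcal E_2(0)\asymp\epsilon^2$, and Lemmas S2 and S3 give $|\nabla L(\Psi_k^0)|^2=\mathcal E_2(0)+O_*(\vartheta\epsilon^2)$ after the burn-in. If $T\ge1/\vartheta$, then $D=-\tau\mathcal E_1'/(2\epsilon^2)+O_*(\vartheta)$. Theorem 2 now follows from Theorem 1(b). ∎

### S7 Proof of Theorem 4

Take $\bar\tau=C_2\epsilon$ for a large constant $C_2$. By (4), $\epsilon^2\asymp\chi\mathcal E_{\rm opt}$ and $\bar\tau\|\Omega\|\asymp\chi^{\nu+1/2}=o(\Lambda)$. For the paired search, read $T=\infty$ and $\bar T=1$ below. Constants in the bounds on $\mathcal B$ and $\mathcal V$ do not depend on $C_2$.

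By eigenvalue interlacing, for $\tau\le1$,
$$\mathrm{df}(\tau):=\operatorname{tr}(I+\tau P)^{-1}\asymp\min(p,\tau^{-1/\nu}).$$
In the Loewner order, $V=2\alpha\int_0^\infty e^{-sA}He^{-sA}ds\asymp\alpha A^{-1}$. Hence $\operatorname{tr}V\asymp\alpha\,\mathrm{df}(\tau)$.

Define
$$Q=\int_0^T(1-s/T)e^{-sA}He^{-sA}ds,\qquad \tilde Q=\int_0^T(1-s/T)e^{-sA}ds.$$
Both are comparable to $(T^{-1}I+A)^{-1}\asymp\bar T(I+\bar T\tau P)^{-1}$. We have
$$\bar T\epsilon^2D=\mathcal V-\mathcal B,\qquad \mathcal V=\tau\operatorname{tr}(QPV),\qquad\mathcal B=\langle H\mu,\tilde QH\mu\rangle .$$

**The bias term.** Assumption 3 gives $|\mu|\le C\tau$. Since $\bar\tau\to0$, it also gives
$$-\langle H\mu,e\rangle=\tau\{\langle b,e\rangle+\langle\mu,Pe\rangle\}\asymp\tau.\tag{S14}$$
Thus $|\mu|\asymp\tau$, which proves the formula for $\mathcal E_0$ in Section 6. By the Cauchy–Schwarz inequality, $\mathcal B\ge\langle H\mu,e\rangle^2/\langle e,\tilde Q^{-1}e\rangle$. Hence $\mathcal B\asymp\bar T\tau^2$.

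**The variance term.** By (S4),
$$\mathcal V=\alpha\operatorname{tr}(QH)+O\{\bar T\alpha\,\mathrm{df}(\tau)\},\qquad \operatorname{tr}(QH)\asymp\bar T\,\mathrm{df}(\bar T\tau).\tag{S15}$$
In particular $\mathcal V\le C\bar T\epsilon^2$. For large $C_2$ this gives $D\le-1$ on $[\bar\tau/2,\bar\tau]$, so Assumption 2 holds. In regular blocks,
$$|\mathcal V-\mathcal B|\le\vartheta^{1/5}\bar T\epsilon^2=o(\bar T\mathcal E_{\rm opt}),\qquad |\Psi_k-\Psi^*|^2=\mathcal E_0(\tau_n)+o(\mathcal E_{\rm opt}).\tag{S16}$$

**Part (a).** On $[\tau_{\rm opt}/2,\bar\tau]$, the ratio $\mathrm{df}(T\tau)/\mathrm{df}(\tau)$ is at least of order $\min(\chi,T^{-1/\nu})$, which tends to infinity. By (S15), $\mathcal V\asymp T\alpha\,\mathrm{df}(T\tau)$ there. On $[\tau_{\rm opt}/2,\tau_{\rm opt}]$ this dominates $\mathcal B$ and gives $D\ge1/\chi\ge1/\Lambda$. So $\tau_n\ge\tau_{\rm opt}/2$ for all $n$.

In regular blocks, (S16) now yields $\tau_n^2\asymp\alpha\min\{p,(T\tau_n)^{-1/\nu}\}$, that is,
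$$\tau_n^2\asymp\mathcal E_{\rm opt}\min\{\chi,T^{-2/(2\nu+1)}\}.$$
Since $\alpha\,\mathrm{df}(\tau_n)=O(\mathcal E_{\rm opt})$, this is also the order of $\mathcal E_0(\tau_n)$.

For the averaged estimator, $\mathcal R_\Psi(\Delta)=\Psi+\Delta+O(|\Delta|^2)$ gives, by induction, $k\bar x_k=(k-1)\bar x_{k-1}+x_k+O_*(\epsilon^2)$. So $\bar x_k$ is the arithmetic mean of the iterates up to $O_*(\epsilon^2)$. Irregular blocks contribute $O_*(\vartheta\epsilon)$ to the final mean. In regular blocks $|x_k|\asymp\tau_n$, and $-\langle x_k,He\rangle\asymp\tau_n$ by (S14) and Lemmas S2 and S3. These two relations bound the norm of the mean from above and from below by the stated order.

**Part (b).** Let $v(\tau)=\operatorname{tr}(HV)\asymp\alpha\,\mathrm{df}(\tau)$. We have $v=2\alpha\langle H,\mathcal L_\tau^{-1}H\rangle_F$, where $\mathcal L_\tau X=AX+XA$ is positive definite and affine in $\tau$. Hence $v$ is convex.

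For $p^{-\nu}\le\tau\le\bar\tau$ and a large constant $C_3$, we have $v(C_3\tau)\le v(\tau)/2$. Convexity then gives $-\tau v'(\tau)\ge v(\tau)/(2C_3)$. At $T=\infty$, the proof of Proposition 1 shows that $\mathcal V=-\tau v'/2$. Together with (S15), this gives $\mathcal V\asymp\alpha\tau^{-1/\nu}$.

For finite $T$, the matrix $Q$ falls short of its limit by a positive semidefinite matrix bounded by $CA^{-2}/T$. By (S4), this changes $\mathcal V$ by $O\{\alpha\,\mathrm{df}(\tau)/T\}$. The order of $\mathcal V$ is therefore unchanged when $T\to\infty$.

In particular $D\asymp1$ on $[p^{-\nu},2p^{-\nu}]$, so $\tau_n\ge p^{-\nu}$ for all $n$. In regular blocks, (S16) gives $\tau_n^2\asymp\alpha\tau_n^{-1/\nu}$. Therefore $\tau_n\asymp\tau_{\rm opt}$ and $\mathcal E_0(\tau_n)\asymp\mathcal E_{\rm opt}$. ∎
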